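\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator*{\avg}{avg}
\numberwithin{equation}{section}

\title{Sharp Exponents for Stability and Generalization of Gradients\\ in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonconvex learning, a model is usually judged by a norm of its population gradient. For the Euclidean norm, Lei showed that an algorithm which is $\epsilon$-stable in gradients has an expected gap $O(\epsilon+\sigma/\sqrt n)$ between its empirical and population gradients. Here $n$ is the sample size, and $\sigma/\sqrt m$ bounds the error of an independent sample of any size $m$. We determine how much of this bound survives in other norms, in the range $\epsilon\le\sigma$. For the $\ell_1$ norm on $\R^d$ and the nuclear norm on $\R^{d\times d}$, the worst-case gap is $\Theta(\min\{\sigma^{2/3}\epsilon^{1/3},\sqrt d\,\epsilon\}+\sigma/\sqrt n)$. We find the corresponding rate, up to absolute constants, for all $\ell_p$ and Schatten norms with $1\le p\le2$. For an arbitrary family of norms and $1/3\le\theta<1$, we show that a uniform bound with the term $\sigma^{1-\theta}\epsilon^\theta$ holds if and only if the type 2 constants with $N$ vectors are $O(N^{(1-\theta)/(4\theta)})$. Argument stability with smooth losses helps but does not restore the linear bound. For deterministic algorithms it raises the optimal dimension-free exponent in $\ell_p$ from $p/(4-p)$ to $p/2$, where for $p=1$ our matching upper bound assumes quadratic losses.
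\end{abstract}

\section{Introduction}

An optimization method for a nonconvex problem can usually promise only a small gradient, and the norm in this promise depends on the method. For stochastic gradient descent it is the Euclidean norm. For sign descent it is the $\ell_1$ norm \cite{signsgd}. Methods that orthogonalize a gradient matrix perform steepest descent in the spectral norm \cite{anthology}, so their progress is measured in the nuclear norm. When a method is run on a fixed training set, its guarantee concerns the empirical gradient. A guarantee on unseen data then requires a bound on the gap between the empirical and population gradients in the same norm.

Lei \cite{lei} introduced \emph{uniform stability in gradients} for this purpose. Theorem 4.4 of that paper states that an $\epsilon$-stable algorithm $A$, trained on a sample $S$ of size $n$, satisfies
\begin{equation}\label{eq:lei}
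\E\|\nabla F_S(A(S))-\nabla F(A(S))\|_2\le4\epsilon+\sigma/\sqrt n,
\end{equation}
where $F_S$ and $F$ are the empirical and population risks and $\sigma^2$ is the variance of a stochastic gradient at the output. The term $\sigma/\sqrt n$ is the error that a fresh sample would make. Thus \eqref{eq:lei} says that reusing the training set costs $O(\epsilon)$ in every dimension, just as it does for function values \cite{be}. Its proof expands a squared norm into inner products, and to our knowledge its later refinements \cite{fanlei,zhu,nn2} also use Hilbert norms. It is not clear from these proofs whether the geometry is needed.

In this paper we show that it is needed, and we compute the cost of leaving it. Averages of independent vectors can converge slowly in norms such as $\ell_1$, but this is not the effect that we study. We define $\sigma$ through the error of fresh samples in the given norm, and the additional term in our lower bounds does not decrease with $n$. Our contributions, for $\epsilon\le\sigma$, are listed below and compared with \eqref{eq:lei} in Table \ref{tab:main}.

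\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item We prove lower and upper bounds on the worst-case gap for every norm. They show that, for $0<\alpha\le1/2$, a family of norms admits a uniform bound with exponent $1/(1+4\alpha)$ on $\epsilon$ exactly when its type 2 constants with $N$ vectors are $O(N^\alpha)$. For each sign-invariant norm the two bounds agree up to logarithms.
\item For $\ell_p$ and Schatten norms with $1\le p\le2$ we find the worst-case gap up to absolute constants, jointly in $p,d,n,\epsilon,\sigma$. The dimension-free exponent is $p/(4-p)$. It equals $1/3$ for the $\ell_1$ and nuclear norms, and no norm is worse.
\item Stability in gradients is often deduced from argument stability and smoothness. For deterministic algorithms, we show that these stronger assumptions give the dimension-free exponent $p/2$ in $\ell_p$ and no better, already for convex quadratic losses. At $p=1$, our upper bound for nonquadratic losses has an extra factor $\log^{1/4}(2d)$.
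\item We construct a convex, smooth and Lipschitz problem in dimension $n^{2/3}+1$ on which a deterministic empirical risk minimizer is $O(n^{-1/3})$-stable in gradients in the $\ell_1$ norm. A fresh sample of size $n$ estimates its population gradient to accuracy $O(n^{-1/3})$, yet this gradient has expected norm at least $1/e$.
\end{enumerate}

\section{Related Work}

\noindent\textbf{Stability in Function Values}. Uniform stability was introduced by Bousquet and Elisseeff \cite{be}. Feldman and Vondr\'ak \cite{fv} and Bousquet, Klochkov and Zhivotovskiy \cite{bkz} obtained nearly optimal tail bounds by splitting the sample into blocks. Our upper bounds adapt the dyadic decomposition of \cite{bkz}, which we stop at an intermediate block size. The remaining factor $\log n$ for scalar losses was removed by Nguyen-Cung and Nguyen \cite{nn1}, and lower bounds appear in \cite{bkz,liulu,tail}. Stable algorithms with non-Euclidean parameter spaces are studied in \cite{llnt,attia,vary}. The generalization gap in those works is a scalar, whose expectation is at most the stability parameter in any geometry.

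\smallskip
\noindent\textbf{Generalization of Gradients}. The closest work is \cite{lei}. High-probability versions of \eqref{eq:lei} were given by Fan and Lei \cite{fanlei} and Zhu et al.\ \cite{zhu}. Nguyen-Cung and Nguyen \cite{nn2} recently obtained a version in Hilbert space that uses the variance and has no $\log n$. All these bounds are linear in $\epsilon$. We show that for $p<2$ no dimension-free bound of this form holds in $\ell_p$, even in expectation. Uniform convergence of gradients \cite{mei,foster} is a different route. It covers some non-Euclidean norms \cite{foster}, but depends on the complexity of the model class.

\smallskip
\noindent\textbf{Tools}. In place of the Efron--Stein inequality we use the vector-valued Poincar\'e inequality of Ivanisvili, van Handel and Volberg \cite{ivv}. Our examples borrow three devices developed for other purposes: parities of sparse random sets \cite{kor}, set systems with small intersections built from polynomials \cite{nw}, and trigonometric features \cite{rr}.

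\section{Problem Setup}

Let $X=(\R^d,\|\cdot\|)$ be a normed space. We measure gradients in $\|\cdot\|$ and parameters in the norm $\|\cdot\|_*$ of the dual space $X^*$. The training set $S=(z_1,\ldots,z_n)$ has independent entries with a common law on a space $\mathcal Z$. The loss $f(\bw;z)\in\R$ is differentiable in $\bw\in\R^d$, and we put $F_S(\bw)=\frac1n\sum_if(\bw;z_i)$ and $F(\bw)=\E_Zf(\bw;Z)$. As usual, we assume measurability and $\nabla F(\bw)=\E_Z\nabla f(\bw;Z)$. The loss is \emph{$L$-smooth} if $\|\nabla f(\bw;z)-\nabla f(\bw';z)\|\le L\|\bw-\bw'\|_*$ for all $\bw,\bw',z$, and \emph{quadratic} if it is a polynomial of degree at most two in $\bw$.

A randomized algorithm $A$ is a function of $S$ and an independent seed. We study
\[
\gap(A)=\E\big\|\nabla F_S(A(S))-\nabla F(A(S))\big\|.
\]
We write $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$ for a random vector $Y$. The symbols $r_i,r_j',r_{ij}$ denote independent uniform signs, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

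\begin{definition}[Stability \cite{lei}]
The algorithm $A$ is \emph{$\epsilon$-stable in gradients} if, for all $z$ and all datasets $S,S'$ differing in one entry,
\[
\E_A\|\nabla f(A(S);z)-\nabla f(A(S');z)\|^2\le\epsilon^2 .
\]
A deterministic $A$ is \emph{$\epsilon$-argument stable} if $\|A(S)-A(S')\|_*\le\epsilon$ for all such $S,S'$.
\end{definition}

\begin{definition}[Noise Level]
Let $\tilde S$ be a sample of size $m$, independent of $S$ and the seed. The \emph{holdout error} of $A$ is
\[
h(m)=\big\|\nabla F_{\tilde S}(A(S))-\nabla F(A(S))\big\|_{L^2},
\]
and its \emph{noise level} is $\sup_{m\ge1}\sqrt m\,h(m)$.
\end{definition}

In the Euclidean norm the noise level equals $h(1)$, which is the quantity $\sigma$ in \eqref{eq:lei}. In the $\ell_1$ norm it is at most the sum of the coordinatewise standard deviations, the noise parameter used in the analysis of sign descent \cite{signsgd}.

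\begin{definition}[Worst-case Gap]
Let $\Gamma_X(n,\epsilon,\sigma)$ be the supremum of $\gap(A)$ over all distributions, losses and algorithms that are $\epsilon$-stable in gradients and have noise level at most $\sigma$. Define $\Gamma_X^{\rm var}(n,\epsilon,G)$ in the same way, with the noise condition replaced by the variance condition $h(1)\le G$.
\end{definition}

\begin{definition}[Type Constants]
Let $T_X(N)$ and $T^{(2)}_X(k)$ be the least numbers such that, for all vectors $x_i,x_{ij}\in X$,
\[
\Big\|\sum_{i=1}^Nr_ix_i\Big\|_{L^2}\le T_X(N)\Big(\sum_i\|x_i\|^2\Big)^{\frac12},\qquad
\Big\|\sum_{i,j=1}^kr_ir_j'x_{ij}\Big\|_{L^2}\le T^{(2)}_X(k)\Big(\sum_{i,j}\|x_{ij}\|^2\Big)^{\frac12}.
\]
\end{definition}

The number $T_X(N)$ is the Rademacher type 2 constant with $N$ vectors. We always have $1\le T_X(N)\le\sqrt N$. Applying the first inequality twice gives $T^{(2)}_X(k)\le T_X(k)^2$.

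\begin{table}[htbp]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Gradient norm & Stability & Reference & Stability term\\\hline
Euclidean & gradients & Lei \cite{lei} & $O(\epsilon)$\\\hline
any & gradients & Thm.~\ref{thm:lower} & $\Omega(\sup_N\min\{\epsilon T_X(N),N^{-1/4}\})$\\\hline
$\ell_1$, nuclear & gradients & Thm.~\ref{thm:lp} & $\Theta(\min\{\epsilon^{1/3},\sqrt d\,\epsilon\})$\\\hline
$\ell_p$, Schatten, $1\le p\le2$ & gradients & Thm.~\ref{thm:lp} & $\Theta(\min\{\epsilon^{p/(4-p)},d^{1/p-1/2}\epsilon\})$\\\hline
$\ell_p$, $1<p\le2$ & arguments & Thm.~\ref{thm:arg} & $\Theta_p(\epsilon^{p/2})$\\\hline
\end{tabular}
\caption{The worst-case gap for $\epsilon\le\sigma=1$, omitting the additive term $n^{-1/2}$. The last row concerns deterministic algorithms and $1$-smooth losses, in the worst case over $d$.}\label{tab:main}
\end{table}

\section{Stability and Generalization}

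\subsection{Bounds for Arbitrary Norms}

We begin with a lower bound that holds in every normed space. Define
\[
\Lambda_X(\epsilon,\sigma)=\sup_{N\ge1}\min\big\{\epsilon\,T_X(N),\ \sigma N^{-1/4}\big\}.
\]
The proof, in Section \ref{sec:pf-lower}, turns any vectors with a large random sum into a stable algorithm with a large gap.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $X$, every $n\ge1$ and all $\epsilon,\sigma>0$,
\[
\Gamma_X(n,\epsilon,\sigma)\ge\max\Big\{\frac{\Lambda_X(\epsilon,\sigma)}{24},\ \frac{\sigma}{\sqrt{2n}}\Big\}.
\]
\end{theorem}

\begin{remark}
The first term does not depend on $n$. Hence it cannot be absorbed by replacing $\sigma/\sqrt n$ in \eqref{eq:lei} with any other term that vanishes as $n\to\infty$, even one that depends on $X$. The construction uses a randomized algorithm and a nonconvex loss, both of which are allowed in \eqref{eq:lei}. Deterministic algorithms with convex losses are treated in Remark \ref{rem:det} and Proposition \ref{prop:example}.
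\end{remark}

The next theorem, proved in Section \ref{sec:pf-upper}, compares the training set with a fresh sample of a smaller size $m$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $l\ge0$ be an integer with $m=2^l\le n$.
\begin{enumerate}[label=(\alph*)]
\item If $A$ is $\epsilon$-stable in gradients, then
\[
\gap(A)\le2\epsilon+5\epsilon\sum_{j=0}^{l-1}T_X^{(2)}(2^j)+h(m).
\]
\item If $A$ is deterministic and $\epsilon$-argument stable and the loss is $L$-smooth, then
\[
\gap(A)\le2L\epsilon+5L\epsilon\sum_{j=0}^{l-1}T_X(2^j)\,T_{X^*}(2^j)+h(m).
\]
\end{enumerate}
\end{theorem}

\subsection{Characterizing the Exponent}

A dimension-free bound is one that holds uniformly over a family of spaces, such as $\{\ell_1^d:d\ge1\}$. The two theorems identify the families that admit any given exponent below one. The results of this subsection are proved in Section \ref{sec:pf-char}.

\begin{theorem}[Characterization by Type]\label{thm:iff}
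Let $\mathcal X$ be a family of finite-dimensional normed spaces, let $0<\alpha\le1/2$ and put $\theta=1/(1+4\alpha)$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is $K$ such that $T_X(N)\le KN^\alpha$ for all $X\in\mathcal X$ and $N\ge1$.
\item There is $K'$ such that $\Gamma_X(n,\epsilon,\sigma)\le K'\big(\sigma^{1-\theta}\epsilon^\theta+\sigma/\sqrt n\big)$ for all $X\in\mathcal X$, $n\ge1$ and $0<\epsilon\le\sigma$.
\end{enumerate}
The implication from (ii) to (i) also holds for $\alpha=0$.
\end{theorem}

\begin{remark}
Condition (i) always holds with $\alpha=1/2$, so the exponent $1/3$ is valid for all norms at once. At the other end, a bound of the form \eqref{eq:lei} forces the type 2 constants to be bounded. We do not claim a converse at $\alpha=0$.
\end{remark}

For a large class of norms, $\Lambda_X$ describes the gap even when $T_X$ does not follow a power law.

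\begin{corollary}[Sign-invariant Norms]\label{cor:abs}
Suppose that the norm on $\R^d$ is invariant under changes of sign of the coordinates. Then for all $n\ge1$ and $0<\epsilon\le\sigma$,
\[
c\Big(\Lambda_X(\epsilon,\sigma)+\frac\sigma{\sqrt n}\Big)\le\Gamma_X(n,\epsilon,\sigma)\le C\Big(\log(2d)\log\Big(\frac{2\sigma}\epsilon\Big)\Lambda_X(\epsilon,\sigma)+\frac\sigma{\sqrt n}\Big).
\]
\end{corollary}

\section{Applications to \texorpdfstring{$\ell_p$}{lp} and Schatten Norms}

Let $S_p^d$ be the space of real $d\times d$ matrices, normed by the $\ell_p$ norm of the singular values. The case $p=1$ is the nuclear norm. We write $p'$ for the exponent conjugate to $p$.

\medskip
\noindent\textbf{Stability in Gradients}. For these spaces an interpolation argument, given in Section \ref{sec:pf-lp}, removes all logarithms. The constants do not depend on $p$.

\begin{theorem}[Exact Rates]\label{thm:lp}
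Let $1\le p\le2$ and $d,n\ge1$, and let $X$ be $\ell_p^d$ or $S_p^d$. Put $\alpha=1/p-1/2$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\epsilon\le\sigma$, then
\[
\Gamma_X(n,\epsilon,\sigma)\asymp\min\Big\{\sigma\Big(\frac\epsilon\sigma\Big)^{\frac p{4-p}},\ d^\alpha\epsilon\Big\}+\frac\sigma{\sqrt n}.
\]
\item If $0<\epsilon\le G$, then
\[
\Gamma_X^{\rm var}(n,\epsilon,G)\asymp\min\big\{G^{2-p}\epsilon^{p-1},\ d^\alpha\epsilon\big\}+\frac{G\min\{n,d\}^\alpha}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
At $p=2$ both parts reduce to the rate in \eqref{eq:lei}. For $p<2$, combining \eqref{eq:lei} with the equivalence of norms gives $d^\alpha(4\epsilon+\sigma/\sqrt n)$. Part (a) shows that the factor $d^\alpha$ is unnecessary on the second term, and unavoidable on the first when $\epsilon$ is small. For $p=1$, Part (b) reads $\min\{G,\sqrt d\,(\epsilon+G/\sqrt n)\}$. Under a variance bound alone, therefore, one cannot improve on the better of the trivial bound and the converted Euclidean bound.
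\end{remark}

\begin{remark}\label{rem:det}
The term $\sigma(\epsilon/\sigma)^{p/(4-p)}$ is attained, up to an absolute constant, by a deterministic algorithm with a convex quadratic loss in $\ell_p^d$ with $d=2^{n+1}$. We prove this at the end of Section \ref{sec:pf-arg}.
\end{remark}

\noindent\textbf{Argument Stability and Smooth Problems}. With an $L$-smooth loss, an $\epsilon$-argument stable algorithm is $L\epsilon$-stable in gradients. The following theorem, proved in Section \ref{sec:pf-arg}, shows that this reduction loses a power when $p<2$. It also shows that avoiding the reduction does not yield a linear bound.

\begin{theorem}[Argument Stability]\label{thm:arg}
Let $1\le p\le2$, $n\ge1$ and $0<L\epsilon\le\sigma$. Measure gradients in $\ell_p^d$ and parameters in $\ell_{p'}^d$. Consider $L$-smooth losses and deterministic $\epsilon$-argument stable algorithms with noise level at most $\sigma$, and put
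\[
\Phi=\sigma\Big(\frac{L\epsilon}\sigma\Big)^{p/2}+\frac\sigma{\sqrt n}.
\]
\begin{enumerate}[label=(\alph*)]
\item In dimension $d=2^{n+1}$ there is such a problem, with a convex quadratic loss, and such an algorithm with $\gap(A)\ge c\,\Phi$.
\item If $p>1$, or if $p=1$ and the loss is quadratic, then $\gap(A)\le C_p\Phi$ in every dimension, where $C_p$ depends only on $p$.
\item If $p=1$, then $\gap(A)\le C\big(\sqrt{\sigma L\epsilon}\,\log^{1/4}(2d)+\sigma/\sqrt n\big)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Examples in Polynomial Dimension}. The failure of the linear bound needs neither randomization nor an exponential dimension. The following examples are constructed in Section \ref{sec:pf-example}.

\begin{proposition}\label{prop:example}
Let $n\ge8$ be a power of $8$. Measure gradients in $\ell_1$ and parameters in $\ell_\infty$.
\begin{enumerate}[label=(\alph*)]
\item In dimension $n^{2/3}+1$ there are a problem with a nonnegative, convex, $3$-Lipschitz and $1$-smooth loss, and a deterministic algorithm that always outputs a global minimizer of $F_S$, with the following properties. The algorithm is $17n^{-1/3}$-stable in gradients, $h(n)\le2n^{-1/3}$, and $\E\|\nabla F(A(S))\|_1\ge1/e$.
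\item In dimension $n^{4/3}+n^{2/3}$ there are a problem with a $2$-smooth quadratic loss and a deterministic $8n^{-1/6}$-argument stable algorithm with noise level at most $n^{1/6}$ and $\gap(A)\ge1/e$.
\end{enumerate}
\end{proposition}

\begin{remark}
In Part (b) we have $\sqrt{\sigma L\epsilon}=4$ and $\sigma/\sqrt n=n^{-1/3}$. For these parameters Theorem \ref{thm:arg}(c) is thus tight up to a factor $O(\log^{1/4}n)$.
\end{remark}

\section{Conclusions}

The linear connection between stability in gradients and generalization depends on the norm. Below the linear regime, the best exponent is determined by the growth of the type 2 constants, and it falls to $1/3$ for the $\ell_1$ and nuclear norms. Our lower bounds concern what can be deduced from stability and a noise bound. The algorithms attaining them are built for this purpose, and we do not claim that sign descent or spectral descent has gaps of this size. A linear dimension-free bound for these methods would, however, have to use some further property of the method or the loss. We leave open the dimension-free exponent for argument stability in $\ell_\infty$ with general smooth losses, which our results place between $1/3$ and $1/2$.

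\begin{thebibliography}{99}\small
\bibitem{attia} A.~Attia and T.~Koren. Uniform stability for first-order empirical risk minimization. \emph{COLT}, 2022.
\bibitem{bl} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{anthology} J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
\bibitem{signsgd} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{bkz} O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{tail} P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem{fanlei} J.~Fan and Y.~Lei. High-probability generalization bounds for pointwise uniformly stable algorithms. \emph{Appl. Comput. Harmon. Anal.}, 70, 2024.
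\bibitem{fv} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
\bibitem{foster} D.~J.~Foster, A.~Sekhari and K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.
\bibitem{ivv} P.~Ivanisvili, R.~van Handel and A.~Volberg. Rademacher type and Enflo type coincide. \emph{Ann. of Math.}, 192, 2020.
\bibitem{kor} E.~Kushilevitz, R.~Ostrovsky and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.}, 30, 2000.
\bibitem{lo} R.~Lata{\l}a and K.~Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.}, 109, 1994.
\bibitem{lei} Y.~Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. \emph{COLT}, 2023. arXiv:2206.07082.
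\bibitem{liulu} Q.~Liu and Z.~Lu. A tight lower bound for uniformly stable algorithms. arXiv:2012.13326, 2020.
\bibitem{llnt} T.~Liu, G.~Lugosi, G.~Neu and D.~Tao. Algorithmic stability and hypothesis complexity. \emph{ICML}, 2017.
\bibitem{mei} S.~Mei, Y.~Bai and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2018.
\bibitem{nn1} T.~Nguyen-Cung and B.~T.~Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{nn2} T.~Nguyen-Cung and B.~T.~Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{nw} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.}, 49, 1994.
\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{gt} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49, 2012.
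\bibitem{px} G.~Pisier and Q.~Xu. Non-commutative $L^p$-spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~2, 2003.
\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{vary} S.~Vary, D.~Mart\'inez-Rubio and P.~Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv:2412.15956, 2024.
\bibitem{zhu} B.~Zhu, S.~Li, M.~Yi and Y.~Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.
\end{thebibliography}

\appendix

\section{Proofs on Stability and Generalization}

Throughout the appendix, $g(S,z)$ stands for $\nabla f(A(S);z)$ unless stated otherwise, and the seed is suppressed from the notation.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}

Our main constructions share one distribution. An example $z=(u,s)$ is uniform on $[n]\times\{\pm1\}$, and we call $u$ its label. For a dataset with entries $z_i=(u_i,s_i)$ and a set $B\subset[n]$, put
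\[
\xi_u=\prod_{i:u_i=u}s_i,\qquad\xi_B=\prod_{u\in B}\xi_u,
\]
where empty products equal one. Replacing one example flips at most two coordinates of $\xi$. The product $s_i\xi_{u_i}$ equals one if no other example has the label $u_i$, and otherwise it is a uniform sign given the labels. Hence
\begin{equation}\label{eq:corr}
\E[s_i\xi_{u_i}]=(1-1/n)^{n-1}\ge1/e .
\end{equation}

\noindent\textbf{Intuition}. Let $B$ contain a fraction $q$ of the labels, and consider $s\,\I[u\in B]\,\xi_{B\setminus\{u\}}$. On a fresh example this has mean zero. On a training example with a unique label in $B$ it equals $\xi_B$, which is the same for all such examples. So it produces a gap of order $q$. Flipping $\xi_j$ affects it only if both $u$ and $j$ lie in $B$, an event of probability $q^2$. We can therefore superpose $q^{-2}$ independent copies, each in its own direction, while a single replacement affects only $O(1)$ of them on average. In a Hilbert space their gaps add in squares and nothing is gained. In general the gain is $T_X(q^{-2})$.

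\begin{lemma}\label{lem:parity}
Let $x_1,\ldots,x_N\in X$ and $a>0$ satisfy $\sum_k\|x_k\|^2=Na^2$ and $\|\sum_kr_kx_k\|_{L^2}=T_X(N)\sqrt N\,a$. Put $q=N^{-1/2}$. Let the seed consist of signs $r_1,\ldots,r_N$ and sets $B_1,\ldots,B_N\subset[n]$, where each label joins each set independently with probability $q$. There are a loss and an algorithm with
\begin{equation}\label{eq:table}
g(S,(u,s))=s\sum_{k=1}^N\I[u\in B_k]\,r_k\,\xi_{B_k\setminus\{u\}}\,x_k .
\end{equation}
This algorithm is $6a$-stable in gradients, has noise level at most $aT_X(N)N^{1/4}$, and satisfies $\gap(A)\ge aT_X(N)/4$.
\end{lemma}

\begin{proof}
There are finitely many pairs $\pi$ of a dataset and a seed. Choose points $\bw_\pi\in\R^d$ at mutual Euclidean distances greater than two, and let $A$ output $\bw_\pi$. Let $\chi$ be a smooth function that equals one near the origin and vanishes outside the Euclidean unit ball. If $g_\pi(z)$ is the right-hand side of \eqref{eq:table}, then
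\[
f(\bw;z)=\sum_\pi\chi(\bw-\bw_\pi)\langle g_\pi(z),\bw-\bw_\pi\rangle
\]
has the required gradients. It is bounded, so adding a constant makes it nonnegative. Averaging over $s$ gives $\nabla F(A(S))=0$.

\emph{Stability.} Flipping $\xi_u$ does not change \eqref{eq:table}. Flipping $\xi_j$ with $j\ne u$ changes it by at most $2\sum_k\I[u,j\in B_k]\|x_k\|$. The indicators are independent with mean $1/N$, so this bound has second moment at most
\[
\frac4N\sum_k\|x_k\|^2+4\Big(\frac1N\sum_k\|x_k\|\Big)^2\le8a^2 .
\]
Two flips give the stability parameter $2\sqrt8\,a\le6a$.

\emph{Noise.} The average of \eqref{eq:table} over $m$ fresh examples has the form $\sum_kr_kb_kx_k$, where $(b_k)$ is independent of $(r_k)$ and $\E b_k^2=q/m$. Conditioning on $(b_k)$ gives $m\,h(m)^2\le T_X(N)^2qNa^2$, as claimed.

\emph{Gap.} For $u\in B_k$ we have $\xi_{B_k\setminus\{u\}}=\xi_{B_k}\xi_u$. Therefore
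\[
\nabla F_S(A(S))=\sum_kr_k\xi_{B_k}c_kx_k,\qquad c_k=\frac1n\sum_i\I[u_i\in B_k]\,s_i\xi_{u_i}.
\]
The products $r_k\xi_{B_k}$ are independent uniform signs, and they are independent of $(c_k)$. By \eqref{eq:corr}, the $c_k$ have a common mean, which is at least $q/e$. We use Jensen's inequality and then the Khinchin--Kahane inequality $\|\sum r_kx_k\|_{L^2}\le\sqrt2\,\E\|\sum r_kx_k\|$ \cite{lo}:
\[
\gap(A)\ge\frac qe\,\E\Big\|\sum_kr_kx_k\Big\|\ge\frac{aT_X(N)}{\sqrt2\,e}\ge\frac{aT_X(N)}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $N$. By compactness there are vectors attaining $T_X(N)$. Scale them so that
\[
a=\min\Big\{\frac\epsilon6,\ \frac{\sigma}{T_X(N)N^{1/4}}\Big\}
\]
and apply Lemma \ref{lem:parity}. Taking the supremum over $N$ gives the first bound. For the second, take a constant algorithm and $f(\bw;(u,s))=\sigma s\langle x,\bw\rangle$ with $\|x\|=1$. Its noise level is $\sigma$, and its gap is $\sigma\E|\frac1n\sum_is_i|\ge\sigma/\sqrt{2n}$.
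\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf-upper}

\noindent\textbf{Intuition}. As in \cite{bkz}, we average the gradient over a block of training examples, after which the examples in that block behave like a fresh sample. We double the size of the block until the holdout error is comparable to the accumulated cost of averaging.

We may assume $h(m)<\infty$, which implies $h(1)<\infty$. Put $\bar g(S,z)=g(S,z)-\E_Zg(S,Z)$. For $B\subset[n]$, let $\bar g_B(z)$ be the expectation of $\bar g(S,z)$ over $(z_i)_{i\in B}$, with $z$, the seed and the other examples held fixed. Define
\[
U_0=\frac1n\sum_{i=1}^n\bar g(S,z_i),\qquad U_k=\avg_{|B|=k}\ \frac1k\sum_{i\in B}\bar g_B(z_i)\quad(1\le k\le n),
\]
where $\avg$ denotes a uniform average. Then $\gap(A)\le\|U_0\|_{L^2}$. Let $z_i'$ and $\tilde z_i$ be fresh independent examples. For $Q\subset[n]$, let $S^Q$ be obtained from $S$ by replacing $z_j$ with $z_j'$ for all $j\in Q$.

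\begin{lemma}\label{lem:blocks}
If $A$ is $\epsilon$-stable in gradients, then $\|U_0-U_1\|_{L^2}\le2\epsilon$ and $\|U_m\|_{L^2}\le h(m)$ for $1\le m\le n$. Moreover, for $2k\le n$,
\begin{equation}\label{eq:step}
\|U_k-U_{2k}\|_{L^2}\le\frac2k\max_{|Q|=k}\Big\|\sum_{i=1}^kr_i\big(g(S,\tilde z_i)-g(S^Q,\tilde z_i)\big)\Big\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing one training example changes $\bar g(S,z)$ by at most $2\epsilon$ in root mean square over the seed. The first claim follows, because
\[
\bar g(S,z_i)-\bar g_{\{i\}}(z_i)=\E_{z_i'}\big[\bar g(S,z_i)-\bar g(S^{\{i\}},z_i)\big].
\]

The function $\bar g_B$ does not depend on $(z_i)_{i\in B}$. For $|B|=m$, the vector $\frac1m\sum_{i\in B}\bar g_B(z_i)$ therefore has the same law as $\frac1m\sum_{i\le m}\bar g_B(\tilde z_i)$. The latter is the conditional expectation of $\frac1m\sum_{i\le m}\bar g(S,\tilde z_i)$ given the seed, $(\tilde z_i)$ and $(z_i)_{i\notin B}$. Jensen's inequality gives the second claim.

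Finally, $U_k-U_{2k}$ is the average of $\frac1k\sum_{i\in B}(\bar g_B-\bar g_{B\cup Q})(z_i)$ over disjoint sets $B,Q$ of size $k$. By the argument just given, each such term has $L^2$ norm at most
\[
\Big\|\frac1k\sum_{i=1}^k\big(\bar g(S,\tilde z_i)-\bar g(S^Q,\tilde z_i)\big)\Big\|_{L^2}.
\]
Given $S$, $S^Q$ and the seed, the summands are the centered versions of the independent vectors $g(S,\tilde z_i)-g(S^Q,\tilde z_i)$. Symmetrization yields \eqref{eq:step}.
\end{proof}

For a function $\phi$ on $\{\pm1\}^k$, put $D_j\phi(\zeta)=\frac12(\phi(\zeta)-\phi(\zeta^{(j)}))$, where $\zeta^{(j)}$ is $\zeta$ with coordinate $j$ flipped.

\begin{lemma}[\cite{ivv}]\label{lem:ivv}
For each $k$ there is a random vector $\eta\in\R^k$ with $\E\eta_j^2=2$ for all $j$ such that every function $\phi$ from $\{\pm1\}^k$ to a normed space satisfies
\[
\E\|\phi(\zeta)-\phi(-\zeta)\|^2\le\pi^2\,\E\Big\|\sum_{j=1}^kr_j'\eta_jD_j\phi(\zeta)\Big\|^2 .
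\]
Here $\zeta$ is uniform on $\{\pm1\}^k$, and $\zeta,r',\eta$ are independent.
\end{lemma}

\begin{proof}
Theorem 1.2 of \cite{ivv}, applied to the squared norm, states that
\[
\E\|\phi(\zeta)-\E\phi\|^2\le\frac{\pi^2}4\int\E\Big\|\sum_j\delta_j(t)D_j\phi(\zeta)\Big\|^2\mu(dt).
\]
Here $\mu$ is a fixed probability measure. For each $t$, the $\delta_j(t)$ are independent of each other and of $\zeta$, and have a fixed law with mean zero and variance one. By Jensen's inequality we may replace $\delta_j(t)$ by $\eta_j=\delta_j(t)-\delta_j'(t)$, where $\delta'(t)$ is an independent copy. By symmetry we may then insert the signs $r_j'$. Now draw $t$ from $\mu$ and use $\|\phi(\zeta)-\phi(-\zeta)\|_{L^2}\le2\|\phi(\zeta)-\E\phi\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $Q$ with $|Q|=k$. For $\zeta\in\{\pm1\}^Q$, let $S_\zeta=S^{\{j\in Q:\zeta_j=-1\}}$. The pair $(S_\zeta,S_{-\zeta})$ has the same law as $(S,S^Q)$.

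For Part (a), condition on the examples, the seed and $(r_i)$, and apply Lemma \ref{lem:ivv} to $\phi(\zeta)=\sum_{i\le k}r_ig(S_\zeta,\tilde z_i)$. We have $D_j\phi(\zeta)=\sum_ir_ix_{ij}$ with
\[
x_{ij}=\tfrac12\big(g(S_\zeta,\tilde z_i)-g(S_{\zeta^{(j)}},\tilde z_i)\big),\qquad\E\|x_{ij}\|^2\le\epsilon^2/4 .
\]
The array $(x_{ij})$ is independent of $r,r',\eta$. After removing the conditioning, we obtain
\[
\E\|\phi(\zeta)-\phi(-\zeta)\|^2\le\pi^2\,T_X^{(2)}(k)^2\sum_{i,j}\E\eta_j^2\,\E\|x_{ij}\|^2\le\frac{\pi^2}2T_X^{(2)}(k)^2k^2\epsilon^2 .
\]
By \eqref{eq:step}, $\|U_k-U_{2k}\|_{L^2}\le\sqrt2\,\pi\epsilon T_X^{(2)}(k)\le5\epsilon T_X^{(2)}(k)$. Sum this over $k=1,2,4,\ldots,m/2$ and add the other two bounds of Lemma \ref{lem:blocks}.

For Part (b), the algorithm is $L\epsilon$-stable in gradients, so Lemma \ref{lem:blocks} applies. By smoothness, the norm on the right of \eqref{eq:step} is at most
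\[
T_X(k)\sqrt k\,L\big(\E\|A(S)-A(S^Q)\|_*^2\big)^{1/2}.
\]
Lemma \ref{lem:ivv}, applied to $\phi(\zeta)=A(S_\zeta)$, bounds the last expectation by $\frac{\pi^2}2T_{X^*}(k)^2k\epsilon^2$. Hence $\|U_k-U_{2k}\|_{L^2}\le5L\epsilon T_X(k)T_{X^*}(k)$, and we sum as before.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:iff} and Corollary \ref{cor:abs}}\label{sec:pf-char}

We will balance terms several times in the same way. Suppose that $\epsilon\le\sigma$, $\beta\ge0$ and $\gap(A)\le K\epsilon m^\beta+\sigma/\sqrt m$ for all powers of two $m\le n$. Choosing the largest such $m$ not exceeding $(\sigma/\epsilon)^{2/(1+2\beta)}$ gives
\begin{equation}\label{eq:balance}
\gap(A)\le(K+\sqrt2)\,\sigma(\epsilon/\sigma)^{1/(1+2\beta)}+\sigma\sqrt{2/n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Assume (i). Then $T_X^{(2)}(k)\le K^2k^{2\alpha}$, so the sum in Theorem \ref{thm:upper}(a) is at most $K^2m^{2\alpha}/(4^\alpha-1)$. Now \eqref{eq:balance} with $\beta=2\alpha$ gives (ii).

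Assume (ii), with $\alpha\ge0$. Fix $X$ and $N$, and write $T=T_X(N)$. Take $\epsilon=1$ and $\sigma=TN^{1/4}\ge1$, and let $n\to\infty$. Theorem \ref{thm:lower} gives $T/24\le K'(TN^{1/4})^{1-\theta}$. Since $(1-\theta)/(4\theta)=\alpha$, this rearranges to $T\le(24K')^{1/\theta}N^\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:abs}]
The lower bound follows from Theorem \ref{thm:lower}. For the upper bound we first show that
\begin{equation}\label{eq:abs}
T_X^{(2)}(k)\le C\log(2d)\,T_X(k^2).
\end{equation}
A sign-invariant norm is monotone in the absolute values of the coordinates. Put $Y=\sum r_ir_j'x_{ij}$ and $v=(\sum x_{ij}^2)^{1/2}$, with operations taken coordinatewise. Then $\|Y\|\le\|v\|\max_l|Y_l|/v_l$, where coordinates with $v_l=0$ are omitted. Hypercontractivity for polynomials of degree two \cite[Chapter 9]{od} gives $(\E|Y_l|^t)^{1/t}\le(t-1)v_l$ for $t\ge2$. Taking $t=2+\log d$, we get $\|Y\|_{L^2}\le d^{1/t}t\|v\|\le C\log(2d)\|v\|$. Khinchin's inequality gives $v\le\sqrt2\,\E|\sum r_{ij}x_{ij}|$ in each coordinate, so $\|v\|\le\sqrt2\,\E\|\sum r_{ij}x_{ij}\|$. This proves \eqref{eq:abs}.

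Write $\Lambda=\Lambda_X(\epsilon,\sigma)$. The choice $N=1$ shows that $\Lambda\ge\epsilon$. Let $m$ be the least power of two such that $\epsilon T_X(m^2)\ge\sigma/\sqrt m$ or $2m>n$. Then $m\le n$ and $\sigma/\sqrt m\le\Lambda+\sigma\sqrt{2/n}$. Every power of two $k<m$ satisfies $\epsilon T_X(k^2)<\sigma/\sqrt k$, which implies $\epsilon T_X(k^2)\le\Lambda$ and $k<(\sigma/\epsilon)^2$. There are at most $1+2\log_2(\sigma/\epsilon)$ such $k$. Theorem \ref{thm:upper}(a) and \eqref{eq:abs} give the result.
\end{proof}

\section{Proof of Theorem \ref{thm:lp}}\label{sec:pf-lp}

In this section $X$ is $\ell_p^d$ or $S_p^d$, and $\alpha=1/p-1/2$. We use the following form of complex interpolation \cite{bl,px}. Suppose that a linear map between two vector-valued $L^2$ spaces has norm at most $M_1$ for values in complex $\ell_1^d$ and at most $M_2$ for values in complex $\ell_2^d$. Then it has norm at most $M_1^{2\alpha}M_2^{1-2\alpha}$ for values in $\ell_p^d$. The same holds for the spaces $S_p^d$. In both cases the norm is also at most $d^\alpha M_2$, since $\|x\|_2\le\|x\|_p\le d^\alpha\|x\|_2$.

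The map $(x_i)\mapsto\sum r_ix_i$ has $M_1=\sqrt N$ and $M_2=1$. This gives the familiar formula
\begin{equation}\label{eq:typelp}
T_X(N)=\min\{N,d\}^\alpha .
\end{equation}
Equality is attained by the unit vectors $e_k$, which in $S_p^d$ we read as diagonal matrix units.

\begin{lemma}\label{lem:interp}
If $A$ is $\epsilon$-stable in gradients, then for every $1\le m\le n$,
\[
\gap(A)\le10\,\epsilon\min\{m^2,d\}^\alpha+h(m).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:blocks} it suffices to show that $\|U_1-U_m\|_{L^2}\le8\epsilon\min\{m^2,d\}^\alpha$ for $m\ge2$. Let $E_Q$ integrate a function of $S$ and the seed over $(z_j)_{j\in Q}$, and write $E_j=E_{\{j\}}$. Put $Y_i=\bar g_{\{i\}}(z_i)$ and $Y_{ij}=(1-E_j)Y_i$ for $i\ne j$. Then $E_iY_i=0$ and $\|Y_{ij}\|_{L^2}\le2\epsilon$. For $i\in B$ we have $\bar g_B(z_i)=E_{B\setminus\{i\}}Y_i$.

Equip arrays $y=(y_{ij})_{i\ne j}$ of such functions with the norm $(\avg_{i\ne j}\|y_{ij}\|_{L^2}^2)^{1/2}$, and define
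\[
Ry=\sum_{k=1}^{m-1}\ \avg_{i\ne j}\ \avg_{\substack{Q\subset[n]\setminus\{i,j\}\\|Q|=k-1}}E_Q(1-E_i)(1-E_j)y_{ij}.
\]
For $y=(Y_{ij})$, the $k$-th summand is the average of $E_QY_i-E_{Q\cup\{j\}}Y_i$, which is $U_k-U_{k+1}$. Hence $R(Y_{ij})=U_1-U_m$. For values in any real or complex normed space, $\|R\|\le4m$.

For values in a Hilbert space, use the orthogonal Hoeffding decomposition $y_{ij}=\sum_{J\subset[n]}y_{ij}^J$, where $y_{ij}^J=E_{[n]\setminus J}\prod_{l\in J}(1-E_l)y_{ij}$. The component $(Ry)^J$ vanishes if $|J|<2$. If $|J|=t\ge2$, it equals $\lambda_t\avg_{i\ne j}\I[i,j\in J]\,y_{ij}^J$, where
\[
\lambda_t=\sum_{k=1}^{m-1}\frac{\binom{n-t}{k-1}}{\binom{n-2}{k-1}}
\le\sum_{k=1}^{n-1}\frac{\binom{n-1-k}{t-2}}{\binom{n-2}{t-2}}
=\frac{\binom{n-1}{t-1}}{\binom{n-2}{t-2}}=\frac{n-1}{t-1}.
\]
By the Cauchy--Schwarz inequality,
\[
\|(Ry)^J\|_{L^2}^2\le\lambda_t^2\,\frac{t(t-1)}{n(n-1)}\avg_{i\ne j}\|y_{ij}^J\|_{L^2}^2\le2\avg_{i\ne j}\|y_{ij}^J\|_{L^2}^2 .
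\]
Summing over $J$ gives $\|R\|\le\sqrt2$. For values in $X$, we conclude that $\|R\|\le\min\{4m^{2\alpha},\sqrt2\,d^\alpha\}$. The array $(Y_{ij})$ has norm at most $2\epsilon$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
\emph{Part (a).} Put $\theta=1/(1+4\alpha)=p/(4-p)$. Lemma \ref{lem:interp} with $m=n$ gives the upper bound involving $d^\alpha\epsilon$. Together with \eqref{eq:balance} for $\beta=2\alpha$, the same lemma gives the other upper bound.

For the lower bound, take $N=\min\{d,\lfloor(\sigma/\epsilon)^{4\theta}\rfloor\}$. Then $\epsilon N^\alpha\le\sigma N^{-1/4}$, so by \eqref{eq:typelp},
\[
\Lambda_X(\epsilon,\sigma)\ge\epsilon N^\alpha\ge2^{-1/2}\min\{d^\alpha\epsilon,\ \sigma^{1-\theta}\epsilon^\theta\}.
\]
Now apply Theorem \ref{thm:lower}.

\emph{Part (b).} Symmetrization and \eqref{eq:typelp} give $h(m)\le2G\min\{m,d\}^\alpha/\sqrt m$. Lemma \ref{lem:interp} with $m=n$ gives the upper bound involving $d^\alpha\epsilon$. Next take $m=\min\{n,\lfloor(G/\epsilon)^p\rfloor\}$. Then $\epsilon m^{2\alpha}\le G^{2-p}\epsilon^{p-1}$. If $m<n$, we also have $h(m)\le2Gm^{1/p-1}\le2\sqrt2\,G^{2-p}\epsilon^{p-1}$. This gives the other upper bound.

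For the lower bound, apply Lemma \ref{lem:parity} with $a=\epsilon/6$, $N=\min\{d,\lfloor(G/\epsilon)^{2p}\rfloor\}$ and $x_k=ae_k$. The vector \eqref{eq:table} has norm $aK^{1/p}$, where $K$ is binomial with parameters $N$ and $N^{-1/2}$. Since $\E K^2\le2N$, we get $h(1)^2\le a^2(2N)^{1/p}\le G^2$. The gap is at least $\epsilon N^\alpha/24\ge c\min\{d^\alpha\epsilon,G^{2-p}\epsilon^{p-1}\}$.

Finally, let $k=\min\{n,d\}$. Take a constant algorithm and a linear loss whose gradient is uniform on $\{\pm Ge_1,\ldots,\pm Ge_k\}$, so that $h(1)=G$. Each of these $k$ coordinates of the empirical gradient has the form $GV/n$, with $\E V^2=n/k\ge1$ and $\E V^4\le4(n/k)^2$. H\"older's inequality gives $\E|V|\ge\frac12\sqrt{n/k}$. By Jensen's inequality, the gap is at least $k^{1/p}G\,\E|V|/n\ge Gk^\alpha/(2\sqrt n)$.
\end{proof}

\section{Proofs on Argument Stability}\label{sec:pf-arg}

\noindent\textbf{Intuition}. We want the gradient to contain the parities used in Section \ref{sec:pf-lower}. Storing them directly in the parameter would be unstable in $\ell_\infty$, since a flip changes some of them by two. We store their weighted Walsh transform instead. It is a trigonometric function of $\xi$, and a flip changes each of its values only slightly. The loss then inverts the transform.

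\begin{proof}[Proof of Theorem \ref{thm:arg}(a)]
The linear loss in the proof of Theorem \ref{thm:lower} gives the term $\sigma/\sqrt n$. It remains to attain the first term of $\Phi$. We use the distribution and the parities of Section \ref{sec:pf-lower}.

\emph{The space.} Let $q=\sin^2\varphi$ with $0<\varphi\le\pi/4$. Let $\nu$ be the uniform probability measure on $\{\pm1\}^n$, and let $\mu(B)=q^{|B|}(1-q)^{n-|B|}$ for $B\subset[n]$. A parameter is a pair $\bw=(x,y)$ of real functions on these two sets, with the norm of $L_{p'}(\nu\oplus\mu)$. We represent gradients by their densities, with the norm of $L_p(\nu\oplus\mu)$. Rescaling the coordinates identifies this dual pair isometrically with $\ell_{p'}^d$ and $\ell_p^d$, where $d=2^{n+1}$.

\emph{The features.} Put $x_S(\omega)=\cos(\varphi\langle\omega,\xi\rangle)+\sin(\varphi\langle\omega,\xi\rangle)$, and write $\hat x(B)=\int x(\omega)\prod_{u\in B}\omega_u\,d\nu$. Expanding
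\[
e^{\mathrm i\varphi\langle\omega,\xi\rangle}=\prod_u(\cos\varphi+\mathrm i\,\omega_u\xi_u\sin\varphi)
\]
shows that $\hat x_S(B)=\kappa_B\sqrt{\mu(B)}\,\xi_B$, where $\kappa_B=\operatorname{Re}\mathrm i^{|B|}+\operatorname{Im}\mathrm i^{|B|}\in\{\pm1\}$. By Parseval's identity, $(Jx)(B)=\kappa_B\hat x(B)/\sqrt{\mu(B)}$ defines an isometry from $L_2(\nu)$ to $L_2(\mu)$, and $(Jx_S)(B)=\xi_B$. Define
\[
(P_ux)(B)=\I[u\in B]\,(Jx)(B\setminus\{u\}),\qquad y_u(B)=\I[u\in B]\,y(B).
\]
For $u\notin B$ we have $\mu(B\cup\{u\})=\frac q{1-q}\mu(B)\le2q\,\mu(B)$. This and H\"older's inequality give
\begin{equation}\label{eq:Pu}
\|P_ux\|_{L_2(\mu)}^2\le2q\|x\|_{L_2(\nu)}^2,\qquad\|y_u\|_{L_2(\mu)}^2\le q^{2/p-1}\|y\|_{L_{p'}(\mu)}^2 .
\end{equation}

\emph{The loss and the algorithm.} For $b,t,\lambda>0$, put $A(S)=(tx_S,0)$ and
\begin{equation}\label{eq:quad}
f(\bw;(u,s))=b\Big(\lambda q\|x\|_{L_2(\nu)}^2+s\langle P_ux,y_u\rangle_{L_2(\mu)}+\frac1{2\lambda}\|y_u\|_{L_2(\mu)}^2\Big).
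\end{equation}
By \eqref{eq:Pu}, the middle term is at most the sum of the other two in absolute value. So $f$ is a nonnegative quadratic form, and hence convex. Take $\lambda=q^{1/p-1}$. Then \eqref{eq:Pu} gives $f(\bw;z)\le3bq^{1/p}\|\bw\|_{p'}^2$. The Cauchy--Schwarz inequality for the positive semidefinite Hessian now shows that $f$ is $6bq^{1/p}$-smooth.

We have $x_S(\omega)=\sqrt2\cos(\varphi\langle\omega,\xi\rangle-\pi/4)$. A flip of one coordinate of $\xi$ shifts the angle by $2\varphi$, and so changes this value by at most $2\sqrt2\sin\varphi$. Thus $A$ is $6t\sqrt q$-argument stable.

\emph{Noise and gap.} At $A(S)$, the $x$-part of the gradient is $2b\lambda qt\,x_S$. It does not depend on $z$, so it affects neither the noise level nor the gap. The $y$-part is
\begin{equation}\label{eq:ypart}
B\mapsto bt\,s\,\I[u\in B]\,\xi_{B\setminus\{u\}} .
\end{equation}
It has mean zero over $z$, and its $L_2(\mu)$ norm is $bt\sqrt q$. Since $p\le2$, the noise level is at most $bt\sqrt q$. The function $B\mapsto\xi_B$ has $L_{p'}(\mu)$ norm one, and its pairing with \eqref{eq:ypart} is $btq\,s\xi_u$. By \eqref{eq:corr}, $\gap(A)\ge btq/e$.

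Choose $q=\frac12(L\epsilon/\sigma)^p$, $b=L/(6q^{1/p})$ and $t=\epsilon/(6\sqrt q)$. The loss is $L$-smooth and $A$ is $\epsilon$-argument stable. The noise level is at most $2^{1/p}\sigma/36\le\sigma$, and
\[
\gap(A)\ge\frac{L\epsilon}{36e}\,q^{1/2-1/p}\ge\frac\sigma{36e}\Big(\frac{L\epsilon}\sigma\Big)^{p/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arg}(b) and (c)]
For $p=2$, apply \eqref{eq:lei} with the stability parameter $L\epsilon$. For $p<2$, we use \eqref{eq:typelp} and the standard consequences of Khinchin's inequality
\[
T_{\ell_{p'}^d}(k)\le\sqrt{p'-1}\quad(2\le p'<\infty),\qquad T_{\ell_\infty^d}(k)\le C\sqrt{\log(2d)}.
\]
If $1<p<2$, Theorem \ref{thm:upper}(b) gives $\gap(A)\le C_pL\epsilon\,m^{1/p-1/2}+\sigma/\sqrt m$. Then \eqref{eq:balance} gives the exponent $p/2$.

If $p=1$, the same theorem gives $\gap(A)\le C\epsilon'\sqrt m+\sigma/\sqrt m$ with $\epsilon'=L\epsilon\sqrt{\log(2d)}$. When $\epsilon'\le\sigma$, Part (c) follows from \eqref{eq:balance}. Otherwise, Theorem \ref{thm:upper}(b) with $m=1$ gives $\gap(A)\le3\sigma\le3\sqrt{\sigma\epsilon'}$.

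It remains to treat $p=1$ with a quadratic loss. Its Hessian $H_z$ is constant in $\bw$ and satisfies $\|H_zv\|_1\le L\|v\|_\infty$. Grothendieck's factorization theorem \cite{gt} provides, for each $z$, a probability vector $(\lambda_l)$ such that $\|H_zv\|_1^2\le4L^2\sum_l\lambda_lv_l^2$ for all $v$. For $|Q|=k$, the Efron--Stein inequality shows that each coordinate of $A(S)-A(S^Q)$ has second moment at most $k\epsilon^2$. Hence $\|g(S,z)-g(S^Q,z)\|_{L^2}\le2L\epsilon\sqrt k$ for every $z$. The triangle inequality in \eqref{eq:step} gives $\|U_k-U_{2k}\|_{L^2}\le4L\epsilon\sqrt k$. Summing, we obtain $\gap(A)\le CL\epsilon\sqrt m+\sigma/\sqrt m$, and \eqref{eq:balance} applies.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem:det}]
Use the loss \eqref{eq:quad}, which is convex for every $\lambda>0$. A flip of $\xi_j$ changes \eqref{eq:ypart} only if $j\ne u$, and then only on sets containing both $u$ and $j$. These sets have measure $q^2$. So replacing one example changes \eqref{eq:ypart} by at most $4btq^{2/p}$ in $L_p(\mu)$. For small enough $\lambda$, the $x$-part changes by at most $btq^{2/p}$, and $A$ is $5btq^{2/p}$-stable in gradients.

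Put $\theta=p/(4-p)$, $q=\frac12(\epsilon/\sigma)^{2\theta}$ and $bt=\epsilon q^{-2/p}/5$. Then $A$ is $\epsilon$-stable in gradients. Since $2/p-1/2=1/(2\theta)\le3/2$, the noise level is at most $bt\sqrt q\le2^{3/2}\sigma/5\le\sigma$. The gap is at least $btq/e\ge\sigma(\epsilon/\sigma)^\theta/(5e)$.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{sec:pf-example}

Write $n=M^3$, where $M\ge2$ is a power of two. Identify the $n$ labels with the polynomials of degree at most two over the field $\mathbb F_M$. For $a,b\in\mathbb F_M$, put $B_{a,b}=\{u:u(a)=b\}$. Define $v_u(S)\in\{\pm1\}^M$ and $\gamma(S,z)\in\R^{M^2}$ by
\[
v_u(S)_a=\xi_{B_{a,u(a)}\setminus\{u\}},\qquad\gamma(S,(u,s))=\frac sM\sum_{a\in\mathbb F_M}v_u(S)_a\,e_{a,u(a)},
\]
and put $\hat\gamma(S)=\frac1n\sum_i\gamma(S,z_i)$. Then $\|\gamma(S,z)\|_1=1$ and $\E_Z\gamma(S,Z)=0$. We record three facts.
\begin{enumerate}[label=(\roman*)]
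\item Two distinct labels agree at no more than two points. So replacing one example changes at most four entries of $v_u(S)$, and changes $\gamma(S,z)$ by at most $8/M$.
\item Each of the $M^2$ coordinates of $\gamma(S,Z)$ has variance $M^{-3}$. So the average of $\gamma$ over $m$ fresh examples has root mean square $\ell_1$ norm at most $\sqrt{M/m}$.
\item The pairing of $\gamma(S,(u,s))$ with the sign vector $(\xi_{B_{a,b}})_{a,b}$ is $s\xi_u$. So $\E\|\hat\gamma(S)\|_1\ge1/e$ by \eqref{eq:corr}.
\end{enumerate}

\begin{proof}[Proof of Part (a)]
Choose numbers $c_z\in[0,1]$, $z\in\mathcal Z$, that are linearly independent over the rationals. Then $t_S=\frac1n\sum_ic_{z_i}$ determines $S$ as a multiset, and $\gamma$ and $\hat\gamma$ depend on $S$ only through this multiset. For $(y,t)\in\R^{M^2}\times\R$, define the affine functions
\[
\ell_{S,z}(y,t)=1+\langle\gamma(S,z)-\hat\gamma(S),y\rangle+\frac{(t-c_z)^2-(t-t_S)^2}{2M},
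\]
and put $f_0(\cdot\,;z)=\max\{0,\max_S\ell_{S,z}\}$, where $S$ ranges over multisets of size $n$. This function is nonnegative, convex and $3$-Lipschitz. At $(0,t_S)$ the piece $\ell_{S,z}$ is the unique maximizer, so $f_0$ agrees with it near that point.

Let $f_1$ be the convolution of $f_0$ with a smooth probability density of sufficiently small support. Then $f_1$ keeps the three properties above, has a bounded Hessian, and has the same gradients as $f_0$ at the finitely many points $(0,t_S)$. For large $\rho$, the loss $f(\bw;z)=\rho f_1(\bw/\rho;z)$ is also $1$-smooth. Put $A(S)=(0,\rho t_S)$. Then
\[
\nabla f(A(S);z)=\big(\gamma(S,z)-\hat\gamma(S),\ (t_S-c_z)/M\big).
\]
These gradients average to zero over $S$, so $A(S)$ is a global minimizer of the convex function $F_S$.

By (i), replacing one example changes $\hat\gamma(S)$ by at most $8/M+2/n$. It changes $t_S$ by at most $1/n$. The stability parameter is therefore at most $16/M+3/n\le17/M$. By (ii), $h(n)\le1/M+1/(M\sqrt n)\le2/M$. The first block of $\nabla F(A(S))$ is $-\hat\gamma(S)$, so (iii) gives the last claim.
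\end{proof}

\begin{proof}[Proof of Part (b)]
Let $O$ be an orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$, which exists because $M$ is a power of two. A parameter consists of a vector $x_u\in\R^M$ for each label $u$ and a vector $y\in\R^{M^2}$. Define
\[
f(x,y;(u,s))=\frac sM\sum_{a\in\mathbb F_M}(Ox_u)_a\,y_{a,u(a)},\qquad A(S)=\big((O^\top v_u(S))_u,\ 0\big).
\]
By the Cauchy--Schwarz inequality, this bilinear form is at most $\|x\|_\infty\|y\|_\infty$ in absolute value, so $f$ is $2$-smooth. By (i), replacing one example changes each coordinate of $A(S)$ by at most $8/\sqrt M$. Finally, $\nabla f(A(S);z)=(0,\gamma(S,z))$. The bounds on the noise level and the gap follow from (ii) and (iii).
\end{proof}

\end{document}
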